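\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calW}{\mathcal{W}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Dynamic Curing of SIS Epidemic Processes\\ in Unknown Networks by Contact Tracing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how to eliminate a susceptible-infected-susceptible (SIS) epidemic with a limited curing budget when the contact network is unknown. For a known undirected weighted network with $n$ nodes and cutwidth $\calW$, Yi, Shan, Wang, Par\'e, and Johansson (2022) gave a polynomial-time policy that needs a budget $r$ of order $\calW\log^2 n$ and has expected extinction time $O(n\log^2 n/r)$.

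We give a randomized polynomial-time policy that is never shown the network. It observes only which nodes are infected and which node caused each new infection. For every budget $r\ge C\calW\log n$, where $C$ is an absolute constant, its expected extinction time from any initial state is $O(n\log n\log\log n/r)$. This budget matches the one that the best published cutwidth approximation yields for known networks. If the sources of infections are hidden as well, the same budget gives expected extinction time $O(n^6\log n/r)$, and every policy needs time $\Omega(n^2/r^2)$ on some network with $\calW=1$.
\end{abstract}

\section{Introduction}
When treatment capacity is scarce, the order in which individuals are treated can decide whether an epidemic ends. A standard model for this question is the controlled SIS process. Infection crosses each edge of a contact network at a rate equal to its weight, and a controller divides a total curing rate $r$ among the nodes. The policies that make the best use of this budget are computed from a complete map of the network. Such a map is seldom available, whereas a health authority can investigate cases as they occur. In this paper we show that this information suffices.

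Among static policies, the degree-based allocation of \citet{BCGS10} achieves fast extinction with a budget proportional to the number of edges. Dynamic policies can need far less. The CURE policy of \citet{DOT14} has expected extinction time $O(n/r)$ once $r$ is a sufficiently large multiple of $\calW+d_{\max}\log n$, where $\calW$ is the cutwidth and $d_{\max}\le 2\calW$ is the maximum degree. No policy does better than $n/r$ from full infection. \citet{SKV14} related the cutwidth to policies that follow a fixed priority order.

CURE needs an optimal curing order, which is \textbf{NP}-hard to compute. \citet[Theorem~1]{YSWPJ22} used the balanced cuts of \citet{LR99} to obtain a polynomial-time policy with budget $O(\calW\log^2 n+d_{\max}\log n)$ and expected extinction time $O(n\log^2 n/r)$. The approximation ratio for cutwidth has since been lowered to $\log^{1+o(1)}n$ by \citet{BKS24} and to $O(\log n)$ by \citet{Ana26}. The latter result and the analysis of CURE together give budget $O(\calW\log n)$ and time $O(n/r)$. Each of these dynamic policies takes the whole network as input.

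Several works consider limited information. \citet{HC18} showed that noisy observation of the node states can greatly increase the required budget on a known graph. \citet{EMT25} considered one-time vaccination in a discrete-time model on an unknown graph, which they learn under a stationarity assumption. \citet{SG26} studied the detection of super-spreaders from SIS observations. We know of no earlier curing guarantee in terms of the cutwidth for an unknown network.

There are three obstacles to such a guarantee. First, an edge reveals itself only while exactly one of its ends is healthy. The sets that we can afford to keep healthy are those with a small cut, and these are what we are trying to learn. Second, there may be $\Theta(n^2)$ edges with arbitrary weights, while a fast policy sees only a nearly linear number of infections. Third, the controller cannot infect a node, so it cannot repeat an experiment at will.

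\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, strengthens the curing theorem of \citet{YSWPJ22} by removing the hypothesis that the network is given. The policy needs only the node states and the source of each infection. It turns an $\alpha$-approximation algorithm for cutwidth into a policy with budget $O(\alpha\calW+d_{\max}\log n)$ and expected extinction time $O(n\log n\log\log n/r)$, on every undirected weighted graph. It can also accept an unverified map of the network, and then takes time $O(n/r)$ if the map is correct.

We do not improve the approximation ratio itself: the value $\alpha=O(\log n)$ is due to \citet{Ana26}. What is new is that ignorance of the network costs only a constant factor in the budget and a factor $O(\log n\log\log n)$ in the time bound. Theorem~\ref{thm:notrace} shows that tracing is unnecessary for the budget, but necessary for nearly linear time.

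The policy learns the cuts of the network approximately, without recovering its edges. Sampling by edge strength is due to \citet{BK15}, and contracting well-connected sets at decreasing thresholds follows the cut-query algorithm of \citet{RSW18}. Waiting periods and the random-walk analysis of excursions come from \citet{DOT14}. Our contribution is a way to collect the samples from the epidemic itself, in nearly linear time, within the curing budget and with no means of reinfection.

\subsection{Outline}
Section~\ref{sec:pre} gives the notation and the model, and Section~\ref{sec:form} states the problem. Section~\ref{sec:algo} presents the policy and proves the main theorem. Section~\ref{sec:notrace} treats curing without tracing, and Section~\ref{sec:concl} lists open problems. Appendix~\ref{app:cuts} analyzes the cut estimates.

\section{Preliminaries}\label{sec:pre}
\subsection{Concepts and Notations}
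Let $G=(V,E,w)$ be an undirected graph with $n\ge3$ nodes and nonnegative weights, with $w_{uv}=0$ for non-adjacent pairs. A subset of $V$ is a \emph{bag}. We write $w(R)$ for the total weight of a set $R$ of pairs, and $w(S,S')$ for the weight between disjoint bags. The set of pairs with exactly one end in $S$ is $\partial S$, and $c(S)=w(\partial S)$. The maximum degree is $d_{\max}=\max_v c(\{v\})$. A subscript, as in $c_H$, refers to another graph on $V$.

\begin{definition}
The \emph{width} $z(\pi)$ of an ordering $\pi$ of $V$ is the largest value of $c(S)$ over its prefixes $S$. The \emph{cutwidth} $\calW$ is the smallest width of an ordering.
\end{definition}

An interval of $\pi$ has cut at most $2z(\pi)$. In particular $d_{\max}\le2\calW$.

\begin{lemma}[\citealp{Ana26}, Theorem~1.1]\label{lem:anand}
A deterministic polynomial-time algorithm finds, for an unweighted graph with $n$ nodes, an ordering whose width is $O(\log n)$ times the cutwidth.
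\end{lemma}

This extends to integer weights at most $n^5$. Replace an edge of weight $m$ by $m$ paths of length two. The cutwidth does not increase, since each new node can be placed between its neighbors. Deleting the new nodes from an ordering gives an ordering of the original graph of no larger width. From now on, \textsc{Layout} is any deterministic polynomial-time algorithm with ratio $1\le\alpha=O(\log n)$ for such weights. On other inputs it returns an arbitrary ordering.

\begin{definition}
For $k>0$, a bag $S$ is \emph{$k$-connected} if every cut of $G[S]$ into two nonempty sides has weight at least $k$. The maximal $k$-connected bags are the \emph{$k$-components}. The \emph{strength} $\kappa_e$ of an edge $e$ is the largest $k$ for which some $k$-connected bag contains both its ends.
\end{definition}

The $k$-components partition $V$. They are found by starting from $V$ and repeatedly splitting a part along a cut of weight less than $k$ in its induced subgraph, since such a cut never divides a $k$-connected bag. There are at most $n-1$ splits. Given any $q$ components, only $q-1$ splits separate two of them. Hence
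\begin{equation}\label{eq:split}
\text{the total weight between any $q$ of the $k$-components is at most $k(q-1)$.}
\end{equation}

\begin{lemma}[\citealp{KS96}]\label{lem:count}
If a weighted graph on at most $n$ nodes has minimum cut at least $1$, then for each integer $m\ge1$ it has at most $n^{2m}$ cuts of weight at most $m$.
\end{lemma}

\subsection{Epidemic Model}
Let $I(t)$ be the set of infected nodes at time $t$. The other nodes are \emph{healthy}, and a bag is healthy if all its nodes are. An infected node $u$ infects a healthy node $v$ at rate $w_{uv}$, and $u$ is then the \emph{source} of that infection. An infected node $u$ is cured at a rate $\rho_u(t)\ge0$ chosen by the controller, subject to $\sum_u\rho_u(t)\le r$. The \emph{extinction time} is the first time at which $I(t)=\emptyset$.

\section{Problem Formulation}\label{sec:form}
A \emph{tracing policy} is given $V$ and $r$. It observes $I(t)$ and the source of each infection after time $0$. It is told nothing else about $G$, not even $\calW$ or $d_{\max}$. It may use timers and random choices. It runs in \emph{polynomial time} if it changes the allocation only at transitions and at timer expirations, using a number of arithmetic operations polynomial in $n$ on each occasion.

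\begin{problem}
Find a polynomial-time tracing policy with small expected extinction time on every graph whose cutwidth is small compared with $r$, and from every initial state.
\end{problem}

Tracing is a weaker requirement than knowledge of $G$. A controller that knows $G$ and sees only $I(t)$ can draw the source of an infection of $v$ itself, choosing an infected $u$ with probability proportional to $w_{uv}$. Thus every guarantee for tracing policies also holds in the setting of \citet{YSWPJ22}.

\section{Curing Algorithms}\label{sec:algo}
In this section we prove the following theorem.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized polynomial-time tracing policy with the following property. For every undirected weighted graph $G$ with
\begin{equation}\label{eq:budget}
r\ge C\max\{\alpha\calW,\ d_{\max}\log n\},
\end{equation}
and every initial state, the expected extinction time is $O(n\log n\log\log n/r)$. In particular, a budget of order $\calW\log n$ suffices.

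If the policy is also handed an arbitrary graph $\hat G$ on $V$, the same bound holds, and it improves to $O(n/r)$ when $\hat G=G$.
\end{theorem}

We may assume that $n$ is large. For bounded $n$ and large $C$, every cut is at most $nd_{\max}\le r/2$, so curing any infected node at rate $r$ gives expected time at most $2n/r$. Set $\eps=1/64$ and $h=\lceil12\log_2n\rceil$. We choose $C$ so that
\[
\alpha\calW\le\eps r,\qquad d_{\max}\le\eps r/2,\qquad hd_{\max}\le r/4 .
\]

\subsection{Algorithm for the Tracing Policy}
The policy makes repeated \emph{attempts}. An attempt has $J$ rounds of learning followed by a final sweep. Its parameters are
\[
J=\lceil\log_4(3n/\eps)\rceil,\quad P=6J,\quad L=\lceil2^{14}\ln n\rceil,\quad
\tau_j=4^jL/r,\quad N_j=2^{J-j+3}.
\]
An attempt maintains the following objects.
\begin{itemize}
\item A growing bag $Z$ of \emph{protected} nodes. We write $A=V\setminus Z$. Whenever $Z$ contains an infected node, the whole budget goes to the first such node in a fixed order. This rule overrides all others.
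\item A partition of $V$ into \emph{clusters}. It is $\calK_{j-1}$ during round $j$ and becomes the coarser partition $\calK_j$ when that round ends.
\item A set $F$ of \emph{measured} pairs, each inside a cluster, and a graph $H$ of estimated weights on $F$.
\item A set $D$ of \emph{discarded} pairs.
\end{itemize}
A pair is \emph{open} if it is not discarded and its ends lie in $A$ and in different clusters. The set of open pairs only shrinks. Each round lowers our bound on their weight by a factor of four, which lets the next round watch them four times as long.

The attempt uses two subroutines. The first takes the place of reinfection: each node of $A$ either becomes infected or is protected for the rest of the attempt.

\medskip\noindent\textsc{Wait}. Cure no node of $A$. Let $Y$ be the current set of healthy nodes of $A$. A timer runs while $Z$ is healthy, and is reset to zero whenever $Y$ changes. When it reaches $4\ln n/\theta(|Y|)$, where
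\[
\theta(y)=\frac{\eps r}{2}\Bigl(\frac yn+\frac1P\Bigr),
\]
add $Y$ to $Z$ and stop. At this moment every node of the new set $A$ is infected.

\medskip\noindent\textsc{Scan}$(B,\tau)$, for a list $B=(v_1,\dots,v_m)$ of nodes of $A$. Each node of $B$ has a clock that starts at zero and runs while the node is healthy. When the clock reaches $\tau$ it stops, and the node is \emph{finished}. Let $v_a$ be the first unfinished node. While $Z$ is healthy, give the whole budget to the first infected node among $v_a,\dots,v_m$, if there is one. Stop when all nodes are finished.

\medskip
Algorithm~\ref{alg:survey} combines these subroutines. Every pair that is still open when it returns has been recorded exactly once. Algorithm~\ref{alg:attempt} is one attempt, and it calls \textsc{Wait} $P$ times. The policy starts a fresh attempt every
\[
T_0=C_0\,n\log n\log\log n/r
\]
time units, abandoning the previous one if necessary. Here $C_0$ is an absolute constant.

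\begin{algorithm}[t]
\caption{\textsc{Survey}$(j,\pi)$}\label{alg:survey}
Give each cluster of $\calK_{j-1}$ an independent uniform label in $\{1,\dots,N_j\}^3$\;
Add to $D$ every open pair whose two clusters have the same label\;
\For{pass $s=1,2,3$}{
\textsc{Wait}\;
For $i=1,\dots,N_j$, let the \emph{batch} $B_i$ consist of the nodes of $A$ whose label has $s$th coordinate $i$, listed cluster by cluster, and in the order $\pi$ within each cluster\;
Run \textsc{Scan}$(B_i,\tau_j)$ for $i=1,\dots,N_j$ in turn\;
For $v\in B_i$ and $u$ in a later batch, let $X_{uv}$ be the number of times that $u$ infected $v$ during the scan of $B_i$ before $v$ was finished\;
\emph{Record} $X_e$ for each open pair $e$ whose labels first differ in coordinate $s$\;
}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Attempt}$(V,r)$}\label{alg:attempt}
Let $Z,F,D$ be empty, let $H=0$, and let $\calK_0$ consist of singletons\;
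\For{round $j=1,\dots,J$}{
$\pi\gets\textsc{Layout}(\tau_JH)$\;
Run \textsc{Survey}$(j,\pi)$. Form a graph on the clusters of $\calK_{j-1}$ in which each recorded pair $e$ contributes weight $X_e$. Merge each $L$-component of this graph to obtain $\calK_j$\;
Run \textsc{Survey}$(j,\pi)$ again, still with the clusters $\calK_{j-1}$\;
For each pair $e$ recorded in the second survey that lies inside a cluster of $\calK_j$, add $e$ to $F$ and set $H_e\gets X_e/\tau_j$, using its second count\;
}
$\pi\gets\textsc{Layout}(\tau_JH)$\;
\emph{Final sweep:} until extinction, whenever $Z$ is healthy, give the whole budget to the first infected node of $A$ in the order $\pi$\;
\end{algorithm}

We analyze a single attempt without the time limit, and let it run on formally if the epidemic dies out early. Both subroutines end almost surely. Indeed, from any state there is a probability bounded away from zero that the required cures and timers are completed within a fixed time and before any further infection.

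\subsection{Analysis of the Subroutines}
The first lemma adapts the excursion analysis of \citet{DOT14}. The bag $\Gamma(t)$ in it is used only in the analysis and may depend on $G$.

\begin{lemma}\label{lem:guard}
Let $\Gamma(t)$ be a piecewise constant bag, initially empty and determined by the history, and let $M(t)=|I(t)\cap\Gamma(t)|$. Call $M=h$ an \emph{overflow}. Let $\sigma$ be a stopping time no later than the first overflow. Suppose that before $\sigma$:
\begin{enumerate}
\item[(i)] $c(\Gamma)\le r/4$;
\item[(ii)] whenever $M>0$, the whole budget goes to an infected node of $\Gamma$;
\item[(iii)] $\Gamma$ may shrink at any time, but is enlarged at most $g$ times, only when $M=0$, and each enlargement adds at most one infected node.
\end{enumerate}
Let $t_{\rm c}$ be the expected \emph{clean time}, that is, the expected time before $\sigma$ with $M=0$. Then $\E\sigma\le2g/r+2t_{\rm c}$, and an overflow occurs at $\sigma$ with probability at most $2(g+rt_{\rm c})n^{-12}$.
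\end{lemma}
\begin{proof}
An excursion of $M$ from zero starts at $M=1$. It is caused by an enlargement, or by an infection, whose rate is at most $r/4$ when $M=0$. So the expected number of excursions is at most $g+rt_{\rm c}/4$.

During an excursion, cures lower $M$ at rate $r$, and infections raise it at rate at most $c(\Gamma)+d_{\max}M\le r/2$. Hence $M+rt/2$ and $2^M$ are supermartingales until the excursion ends or $\sigma$ occurs. By optional stopping, each excursion has expected length at most $2/r$ and overflows with probability at most $2^{1-h}\le2n^{-12}$. Summing over excursions proves the lemma.
\end{proof}

\begin{lemma}\label{lem:wait}
Suppose that $Z$ is initially empty and that \textsc{Wait}, with a parameter $P\le n^2$, is called at most $P$ times. With probability $1-O(1/n)$, we have $c(Z)\le\eps r$ after every call. In each call, the expected time during which $Z$ is healthy is
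\[
O\bigl((n\log(P+1)+\sqrt n\,P\log n)/r\bigr).
\]
\end{lemma}
\begin{proof}
Divide a call into stages during which $Y$ is constant. Since $Y$ only shrinks, the stages have distinct values of $|Y|$. In a stage, the timer runs exactly when $I=A\setminus Y$. Consider a stage that reaches this state, and ignore the limit on the timer. The process is then a time-homogeneous Markov chain. The total time it spends in this state before $Y$ changes is therefore exponential with some rate $\nu$, and infinite if $\nu=0$. An infection of $Y$ directly from this state ends the stage, so $\nu\ge w(Y,A\setminus Y)$. The stage ends the call with probability $n^{-4\nu/\theta(|Y|)}$.

If $w(Y,A\setminus Y)>\theta(|Y|)$, this probability is at most $n^{-4}$. There are at most $P(n+1)$ stages in all. So with probability $1-O(1/n)$, each call raises $c(Z)$ by at most $\theta(|Y|)$, where $Y$ is the bag it adds. These bags are disjoint, so the increases sum to at most $\eps r$.

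In one call, the stages with $\nu\ge\theta(|Y|)/8$ contribute expected timer time at most
\[
\sum_{y=0}^n\frac8{\theta(y)}\le\frac{16}{\eps r}\bigl(P+n\ln(P+1)\bigr).
\]
Any other stage in which the timer runs ends the call with probability at least $n^{-1/2}$. The expected number of these stages is thus at most $\sqrt n$, and each contributes at most $4\ln n/\theta(0)=O(P\log n/r)$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Condition on the history up to the end of \textsc{Wait} in a pass of round $j$. The set of pairs recorded in this pass is then determined, and their counts $X_e$ are independent Poisson variables with means $\tau_jw_e$.
\end{lemma}
\begin{proof}
The labels and the open pairs do not change during the scans. All of $A$ is infected when the scans begin, and no batch is treated before its own scan. So if $e=uv$ and $v$ is in the earlier batch, the running count $X_e(t)$ has intensity $w_e$ exactly while the clock $\ell_e(t)$ of $v$ runs. No two counts jump together. For real numbers $\lambda_e$, it follows that
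\[
\exp\sum_e\bigl(\lambda_eX_e(t)-(e^{\lambda_e}-1)w_e\ell_e(t)\bigr)
\]
is a nonnegative local martingale. The clocks are bounded by $\tau_j$, so the same fact for $2\lambda_e$ shows that it is bounded in $L^2$. Its final value therefore has mean one. At the end of the pass every clock equals $\tau_j$, which gives the joint moment generating function of independent Poisson variables.
\end{proof}

\subsection{Analysis of the Learning Rounds}
We will show that, with constant probability, the following conditions hold throughout an attempt.
\begin{enumerate}
\item[(C1)] $c(Z)\le\eps r$.
\item[(C2)] $w(D)\le\eps r$.
\item[(C3)] At the end of round $j$, if a bag meets $q$ clusters of $\calK_{j-1}$, then the open pairs inside it have total weight at most $3qr/4^j$.
\item[(C4)] $|c_H(S)-w(F\cap\partial S)|\le c(S)/2$ for every bag $S$.
\end{enumerate}
We regard the start of the attempt as the end of round $0$ and put $\calK_{-1}=\calK_0$. Then (C3) holds for $j=0$, because $d_{\max}\le r$. Let $U_j$ be the total weight of open pairs at the end of round $j$. Condition (C3) gives
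\begin{equation}\label{eq:U}
U_j\le3nr/4^j\le\eps r\,4^{J-j}.
\end{equation}

\begin{lemma}\label{lem:sparse}
With probability $1-O(1/n)$, condition (C3) holds for all $j$.
\end{lemma}
\begin{proof}
At the start of round $j$, fix $q$ clusters of $\calK_{j-1}$ and a division of them into groups. Let $R$ be the set of pairs recorded in the first survey that join two different groups, and let $X(R)$ be the sum of their counts. Applying Lemma~\ref{lem:poisson} pass by pass,
\[
\E\exp\bigl((1-e^{-1})\tau_jw(R)-X(R)\bigr)=1 .
\]
By Markov's inequality, except with probability $n^{-5q}$,
\begin{equation}\label{eq:lower}
\tau_jw(R)\le2X(R)+10q\ln n .
\end{equation}
There are at most $n^{2q}$ choices of the clusters and the groups. So with probability $1-O(Jn^{-3})$, inequality \eqref{eq:lower} holds for all choices in all rounds.

Now take the $q$ clusters that meet a given bag, and group them according to $\calK_j$. Every pair inside the bag that is open at the end of round $j$ belongs to $R$. By \eqref{eq:split}, applied to the graph of counts, $X(R)\le Lq$. Hence $w(R)\le3Lq/\tau_j=3qr/4^j$.
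\end{proof}

\begin{lemma}\label{lem:cuts}
With probability $1-O(1/n)$, condition (C4) holds throughout the attempt.
\end{lemma}

The proof is in Appendix~\ref{app:cuts}. The next lemma shows that what has been learned so far suffices to carry out the next round within the budget.

\begin{lemma}\label{lem:segment}
Suppose that (C1), (C2) and (C4) hold. Let $S$ be a set of consecutive nodes of a batch, or a prefix of $A$ in the final sweep. If the open pairs in $\partial S$ have weight at most $\eps r$, then $c(Z\cup S)\le r/4$.
\end{lemma}
\begin{proof}
By (C4), $c_H\le\frac32c$. So $H$ has cutwidth at most $\frac32\calW$, and the integer weights of $\tau_JH$ are at most $\frac32\tau_Jd_{\max}\le n^5$. Thus $z_H(\pi)\le\frac32\alpha\calW\le\frac32\eps r$.

All edges of $H$ lie inside clusters. If $S$ comes from a batch, then within $A$ it is either an interval of one cluster, or a union of whole clusters with a suffix of one cluster and a prefix of another. In both cases, and also in the final sweep, the weight of $H$ between $S$ and $A\setminus S$ is at most $2z_H(\pi)$. Therefore
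\[
c_H(S)\le c_H(Z)+2z_H(\pi)\le\tfrac92\eps r .
\]

Every pair inside $A$ is open, discarded or measured. Indeed, suppose that it is not discarded and that its ends were merged in round $i$. Then it was open throughout that round, so the second survey recorded it. Consequently
\[
c(S)\le c(Z)+w(D)+\eps r+w(F\cap\partial S)\le3\eps r+c_H(S)+c(S)/2 .
\]
This gives $c(S)\le15\eps r$, and so $c(Z\cup S)\le16\eps r=r/4$.
\end{proof}

Summing \eqref{eq:U} over the rounds would cost an extra factor of $\log n$ in the time. We avoid this by charging open pairs to merges of clusters.

\begin{lemma}\label{lem:sum}
If (C1)--(C3) hold up to the end of round $m$, then $\sum_{j=0}^m4^jU_j=O(nr)$.
\end{lemma}
\begin{proof}
Let $Z_j$ be the protected bag at the end of round $j$. A pair that ceases to be open in round $j\le m$ is of at least one of four kinds.

It may be discarded, or it may have exactly one end in $Z_j$. These two kinds have total weight at most $2\eps r$. It may have both ends in $Z_j\setminus Z_{j-1}$. By (C3) for round $j-1$, such pairs weigh at most $3r|Z_j\setminus Z_{j-1}|/4^{j-1}$. Finally, it may lie inside a cluster of $\calK_j$. That cluster then consists of $q\ge2$ clusters of $\calK_{j-2}$, and the pairs of this kind inside it weigh at most $3qr/4^{j-1}\le6(q-1)r/4^{j-1}$. Therefore
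\[
4^{j-1}(U_{j-1}-U_j)\le2\eps r\,4^{j-1}+3r|Z_j\setminus Z_{j-1}|+6r\bigl(|\calK_{j-2}|-|\calK_j|\bigr).
\]
The right-hand sides sum to $O(nr)$, since $4^J=O(n)$. Writing $U_j=U_m+\sum_{i=j+1}^m(U_{i-1}-U_i)$ and using \eqref{eq:U}, we get
\[
\sum_{j=0}^m4^jU_j\le\frac43\Bigl(4^mU_m+\sum_{i=1}^m4^{i-1}(U_{i-1}-U_i)\Bigr)=O(nr).\qedhere
\]
\end{proof}

\subsection{Extinction Time}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apart from bookkeeping, the policy only computes minimum cuts and calls \textsc{Layout}, so it runs in polynomial time. We apply Lemma~\ref{lem:guard} to a whole attempt, started from an arbitrary state.

\emph{The bag $\Gamma$.} During \textsc{Wait}, let $\Gamma=Z$.

For a scan, define the open degree of a node as the weight of the open pairs that contain it. Split the batch greedily into consecutive \emph{blocks} of total open degree at most $\eps r$. As $d_{\max}\le\eps r/2$, every block except the last has total open degree above $\eps r/2$. So a pass of round $j$ has at most $N_j+4U_{j-1}/(\eps r)$ blocks. During the scan let
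\[
\Gamma=Z\cup\{v_i:a\le i\le b\},
\]
where $v_a$ is the first unfinished node and $b$ starts at $0$. Whenever $\Gamma$ is healthy and $b$ is less than the last index of the block containing $v_a$, increase $b$ by one immediately. Thus $\Gamma\setminus Z$ always lies in a single block.

In the final sweep, let $\Gamma$ be the union of $Z$ and a prefix of $A$, and extend the prefix by one node whenever $\Gamma$ is healthy.

Let $\sigma$ be the first time at which the attempt ends, one of (C1)--(C4) fails, or an overflow occurs. Hypothesis (i) of Lemma~\ref{lem:guard} follows from (C1) and Lemma~\ref{lem:segment}, using $U_J\le\eps r$ for the final sweep. Hypotheses (ii) and (iii) hold by construction, with $g=O(Pn)$.

\emph{Clean time.} By Lemma~\ref{lem:wait}, the calls of \textsc{Wait} contribute $O(n\log n\log\log n/r)$ in expectation. The final sweep contributes nothing. During clean time in a scan, the clocks of all unfinished nodes in the block of $v_a$ are running. So each block contributes at most $\tau_j$. A round has six passes, so by Lemma~\ref{lem:sum} the scans contribute at most
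\[
6\sum_j\tau_j\Bigl(N_j+\frac{4U_{j-1}}{\eps r}\Bigr)
=O\Bigl(\frac{4^JL}{r}+\frac{L}{r^2}\sum_j4^{j-1}U_{j-1}\Bigr)=O\Bigl(\frac{n\log n}{r}\Bigr),
\]
where the sums run over the rounds started before $\sigma$. For a suitable $C_0$, Lemma~\ref{lem:guard} now gives $\E\sigma\le T_0/8$, and an overflow has probability $O(1/n)$.

\emph{Success of an attempt.} By Lemmas~\ref{lem:wait}, \ref{lem:sparse} and~\ref{lem:cuts}, conditions (C1), (C3) and (C4) fail with probability $O(1/n)$. A survey of round $j$ discards a given open pair with probability $N_j^{-3}$. By \eqref{eq:U}, the expected weight discarded up to and including time $\sigma$ is at most
\[
\sum_{j=1}^J2\cdot\frac{\eps r\,4^{J-j+1}}{8^{J-j+3}}\le\frac{\eps r}{32}.
\]
So (C2) fails at $\sigma$ with probability at most $1/32$. Hence, with probability at least $1-1/8-1/32-O(1/n)\ge1/2$, the final sweep is complete by time $T_0$. This holds from every state, so the expected extinction time is at most $2T_0$.

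\emph{Using a map.} Given $\hat G$, round its weights up to multiples of its maximum degree divided by $n^2$, rescale them to integers, and call \textsc{Layout}. For the first $T_0$ time units, cure the first infected node in the resulting order. Then begin the attempts. The expected extinction time is always at most $3T_0$.

If $\hat G=G$, the rounding adds at most $d_{\max}/4\le\calW$ to each cut, so the order has width at most $2\alpha\calW\le r/4$. Apply Lemma~\ref{lem:guard} to its prefixes, with $g=n$ and $t_{\rm c}=0$, stopping at extinction, overflow or time $T_0$. Then $\E\sigma\le2n/r$. The probability of stopping before extinction is at most $2n/(rT_0)+2n^{-11}$, and in that case the expected remaining time is at most $3T_0$. The total is $O(n/r)$.
\end{proof}

\begin{remark}
Suppose that each infection is traced only with a known probability $p\ge1/n$, independently. If we scan for time $\tau_j/p$ and count the traced infections, the counts are again independent Poisson variables with means $\tau_jw_e$. Only the clean time of the scans changes. With $T_0$ increased accordingly, the same budget gives expected extinction time $O(n\log n\,(\log\log n+1/p)/r)$.
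\end{remark}

\section{Curing without Contact Tracing}\label{sec:notrace}
We now consider policies that are given $V$ and $r$ and observe only $I(t)$.

\begin{theorem}\label{thm:notrace}
(a) There is a polynomial-time policy of this kind whose expected extinction time is $O(\alpha n^6/r)$, from every initial state, on every graph satisfying \eqref{eq:budget}.

(b) Let $n$ be even and $r>0$. For every policy of this kind, possibly randomized, there is a perfect matching with unit weights on which the expected extinction time from full infection is at least $n^2/(120r^2)$.
\end{theorem}

A perfect matching has $\calW=1$. When $r$ is a large constant times $\log n$, tracing therefore lowers the worst-case time on matchings from $\Omega(n^2/\log^2n)$ to $O(n\log\log n)$.

\begin{proof}
(a) An attempt starts with $Z=\emptyset$ and $H=0$, and uses $P=\binom n2$ and $\tau=2^{22}\alpha n^4/r$. For each pair $uv$ in turn, call \textsc{Wait}, which uses no sources. If $u$ and $v$ are still in $A$, perform two steps, first with $\Gamma=Z\cup\{v\}$ and then with $\Gamma=Z\cup\{u,v\}$. In each step, give the whole budget to infected nodes of $\Gamma$ until $\Gamma$ has been healthy for total time $\tau$. Count the infections of $v$ that occur while $\Gamma$ is healthy.

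All nodes outside $\Gamma$ remain infected during these steps. So the two counts $X$ and $X'$ are Poisson, with means at most $\tau d_{\max}$ that differ by $\tau w_{uv}$. Set $H_{uv}=\max\{X-X',0\}/\tau$. Then $\E|H_{uv}-w_{uv}|\le2\sqrt{d_{\max}/\tau}$. Since $d_{\max}\le2\calW\le r/\alpha$, the expected sum of the errors is at most
\[
n^2\sqrt{d_{\max}/\tau}\le\eps r/(32\alpha).
\]
With probability at least $31/32$ the sum is at most $\eps r/\alpha$. In that case $\tau H$ has integer weights $O(n^4)$, and \textsc{Layout} returns an ordering of width at most $\alpha\calW+\eps r\le2\eps r$ in $H$. All pairs inside the final set $A$ have been estimated. So, given (C1), every prefix $S$ of $A$ has $c(Z\cup S)\le4\eps r$. The attempt ends with the final sweep in this order.

By Lemma~\ref{lem:wait}, the expected clean time is at most $2P\tau+O(n^{4.5}\log n/r)=O(\alpha n^6/r)$. As before, Lemma~\ref{lem:guard} shows that the attempt succeeds within a time limit $O(\alpha n^6/r)$ with probability at least $1/2$. Restarting at this limit proves (a).

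(b) Choose the matching uniformly at random, and let $T$ be the extinction time. We may assume $\E T<\infty$. We simulate the process using queries of the form ``is $uv$ an edge?'' Whenever a node with an undiscovered partner is cured, query it against every other healthy node with an undiscovered partner. Then every edge with two healthy ends has been discovered. A healthy node with an undiscovered partner is therefore infected at rate exactly $1$, so the simulation knows all transition rates. At extinction it has found the whole matching.

A cure at time $t$ causes at most $c(I(t-))$ queries. The total number $Q$ of queries thus satisfies
\[
\E Q\le r\,\E\int_0^Tc(I(t))\,dt=r\,\E[\text{infections}]\le r\,\E[\text{cures}]\le r^2\,\E T .
\]
We finish with a standard counting argument. Fix the randomness of the simulation and the policy. The answers then determine the matching, and exactly $n/2$ of them are positive. So at most $\binom m{n/2}\le(en/30)^{n/2}$ matchings are found within $m=\lfloor n^2/60\rfloor$ queries. There are at least $(n/2)!\ge(n/(2e))^{n/2}$ matchings, and $e^2/15<1/2$. Hence $Q\ge n^2/60$ with probability at least $1/2$. This gives $\E T\ge n^2/(120r^2)$, and some matching attains at least this average.
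\end{proof}

\section{Conclusion}\label{sec:concl}
We have shown that a controller which traces infections can eliminate an SIS epidemic on an unknown undirected network with budget $O(\calW\log n)$, in expected time $O(n\log n\log\log n/r)$. Any better ratio $\alpha$ for \textsc{Layout} carries over to the budget through \eqref{eq:budget}.

Two problems remain open. The first is whether a tracing policy can attain the optimal time $O(n/r)$ at this budget without a correct map. The second is to close the gap between the two bounds of Theorem~\ref{thm:notrace}. Our constants are large, and the policy lets cured nodes be reinfected while it learns, so a practical version would need further work.

\appendix
\section{Analysis for the Cut Estimates}\label{app:cuts}
We first show that a pair is measured only when it has been watched long enough for its strength in $G$. Let $k_j=L/(6\tau_j)$.

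\begin{lemma}\label{lem:strong}
With probability at least $1-Jne^{-L/2}$, for every $j$, each cluster of $\calK_j$ lies in a $k_j$-component of $G$.
\end{lemma}
\begin{proof}
Fix a sequence of splits that produces the $k_j$-components of $G$. For one split, let $R$ be the set of pairs between its two sides that are recorded in the first survey of round $j$. Then $\tau_jw(R)\le L/6$. By Lemma~\ref{lem:poisson}, $\E\exp(X(R)-(e-1)\tau_jw(R))=1$, so $X(R)\ge L$ has probability at most $e^{-L/2}$. Suppose that this happens for no split and no $j$.

We use induction on $j$, the case of singletons being trivial. Since $k_j<k_{j-1}$, each cluster of $\calK_{j-1}$ lies in a $k_j$-component and is divided by no split. Suppose that some split divides a cluster of $\calK_j$, and take the first one. Its two sides together contain that cluster. It therefore gives a cut of weight less than $L$ in an $L$-component of the graph of counts, a contradiction.
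\end{proof}

The rest is the argument of \citet{BK15}, with supermartingales in place of independence, because the measured pairs are chosen adaptively.

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
The partition $\calK_j$ is fixed before the second survey of round $j$. So the pairs that a pass contributes to $F$ are determined before its counts are drawn. No pair is contributed twice. We include in the sums below only the rounds before the first failure of the conclusion of Lemma~\ref{lem:strong}. With probability $1-O(1/n)$ these are all the rounds. An edge $e$ measured in an included round $j$ satisfies $1/\tau_j\le6\kappa_e/L$. Pairs of weight zero have count zero and can be ignored.

For an integer $i$, let $E_i$ be the set of edges with $2^i\le\kappa_e<2^{i+1}$. Each of them lies in a $2^i$-component. Fix $i$ and a $2^i$-component $K$ that contains an edge of $E_i$. There are at most $n^2$ such choices. For the edge set $R$ of a cut of $G[K]$, put
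\[
x(R)=\sum_{e\in R}w_e/\kappa_e .
\]
Then $x(R)\ge1$. To see this, let $\kappa$ be the largest strength of an edge of $R$. The $\kappa$-component of that edge lies in $K$ and is divided by the cut. It contributes to $R$ edges of total weight at least $\kappa$, all of strength exactly $\kappa$.

Let $\beta=12\cdot2^i/L$ and $|\lambda|=1/(16\beta)$. An edge $e\in E_i$ measured in round $j$ has $1/\tau_j\le\beta$. Conditionally on the history before its scans,
\[
\E\exp\bigl(\lambda(H_e-w_e)\bigr)=\exp\bigl(\tau_jw_e(e^{\lambda/\tau_j}-1-\lambda/\tau_j)\bigr)\le\exp(\lambda^2\beta w_e).
\]
By Lemma~\ref{lem:poisson}, the product of $\exp(\lambda(H_e-w_e)-\lambda^2\beta w_e)$ over the edges of $R\cap E_i$ measured so far is thus a supermartingale indexed by passes. Also $w(R\cap E_i)\le2^{i+1}x(R)$. The maximal inequality, applied with both signs of $\lambda$, shows that
\begin{equation}\label{eq:level}
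\Bigl|\sum_{e\in F\cap R\cap E_i}(H_e-w_e)\Bigr|\le2^ix(R)/4
\end{equation}
holds at all times, except with probability
\[
2\exp\Bigl(-\frac{2^ix(R)}{64\beta}+\frac{2^ix(R)}{128\beta}\Bigr)=2e^{-Lx(R)/1536}\le2n^{-10x(R)} .
\]
By Lemma~\ref{lem:count}, at most $n^{2m+2}$ cuts have $m\le x(R)<m+1$. So \eqref{eq:level} holds for all $i$, $K$ and $R$, except with probability $n^2\sum_{m\ge1}2n^{2-8m}=O(n^{-4})$.

Finally, take any bag $S$, and sum \eqref{eq:level} over the cuts that $S$ induces in these components. An edge $e$ lies in a $2^i$-component only if $2^i\le\kappa_e$. Hence
\[
|c_H(S)-w(F\cap\partial S)|\le\frac14\sum_{e\in E\cap\partial S}\frac{w_e}{\kappa_e}\sum_{i:\,2^i\le\kappa_e}2^i\le\frac{c(S)}2.\qedhere
\]
\end{proof}

\end{document}
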